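# Büchi Disambiguation Is Cheaper than Complementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complementing a nondeterministic Büchi automaton with $n$ states takes about $(0.76\,n)^n$ states in the worst case. The best known translation into an unambiguous Büchi automaton, which has at most one accepting run on every word, has the same cost. This looks natural, because singling out one accepting run seems to require refuting its competitors. We show that the two problems nevertheless have different complexities. Every nondeterministic Büchi automaton with $n$ states, over any finite alphabet, has an equivalent unambiguous Büchi automaton with $\big(O(n/\log\log n)\big)^n$ states. The constant $0.76$ can therefore be replaced by every positive constant, and disambiguation is cheaper than complementation by a superexponential factor. The improvement is asymptotic, and we do not prove a matching lower bound.

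## 1 Introduction

A Büchi automaton is *unambiguous* if no word has two accepting runs. There are two reasons to ask what it costs to make an automaton unambiguous. Unambiguous Büchi automata, unlike deterministic ones, recognise all $\omega$-regular languages [Arn83], so disambiguation is a basic transformation, next to complementation and determinization. They can also replace deterministic automata in probabilistic verification: Markov chains can be model checked against them in polynomial time [BKK+16].

On finite words, the subset construction performs all three transformations, and it is essentially optimal for each. On infinite words it performs none of them.

The cost of Büchi complementation is well understood. Kupferman and Vardi [KV01] obtained $(6n)^n$ states from level rankings, and Friedgut, Kupferman, and Vardi [FKV06] improved on this with tight rankings. Yan [Yan08] proved a lower bound of about $(0.76\,n)^n$. Schewe [Sch09] met it up to a quadratic factor, by checking the even ranks one after another rather than simultaneously.

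The bounds for disambiguation have followed those for complementation. Kähler and Wilke [KW08] gave a construction with $4(3n)^n$ states. Karmarkar, Joglekar, and Chakraborty [KJC13] used rankings to obtain $O(n\,(0.76\,n)^n)$ states, the best bound that we know of (cf. [LP18, LSV23]). They also showed that $\Omega((n-1)!)$ states are necessary for the stricter class of strongly unambiguous automata. Löding and Pirogov [LP18] showed that $3^n$ states suffice if $n$ accepting runs per word are tolerated, and that $2^n-1$ states can be necessary even then.

The expensive step is thus the choice of one among $n$ candidate runs. If we choose the first accepting candidate, we have to verify that all earlier ones are rejecting, and this is a complementation problem. We show that a different choice avoids the cost of complementation.

**Main Theorem.** *There is a constant $C$ such that every nondeterministic Büchi automaton with $n\ge3$ states has an equivalent unambiguous Büchi automaton with at most $(Cn/\ln\ln n)^n$ states.*

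For every constant $c$, this is eventually smaller than $n!/c^n$.

The proof cuts the run DAG into zones, such that a word is accepted if and only if some zone accepts. Each zone has an integer *grade*, whose parity tells whether it accepts. Verifying a lower bound on a grade requires a ranking of the zone to be kept forever. Upper bounds can instead be verified for one zone after another, without ranking the zones that are waiting. This extends the turn-wise check of [Sch09] from the cut-point to the ranking itself.

We then partition the language into cases, each of which leaves enough of the DAG unranked. An obstacle is that the satisfying assignments of a disjunction are odd in number, so they cannot be partitioned into subcubes that each ignore a variable. We use upper bounds on grades to absorb the assignment that is left over.

Section 2 introduces zones and grades. Section 3 constructs an unambiguous automaton for a single case, and Section 4 provides the partition into cases.

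## 2 Preliminaries

### 2.1 Büchi Automata

A nondeterministic Büchi automaton $\mathcal A=(\Sigma,Q,I,\delta,F)$ has a finite alphabet $\Sigma$, a finite set $Q$ of states, initial states $I\subseteq Q$, a transition function $\delta:Q\times\Sigma\to2^Q$, and final states $F\subseteq Q$. A run is accepting if it visits $F$ infinitely often. We fix $\mathcal A$, let $n=|Q|$, and extend $\delta$ to sets of states.

The following result is used only for comparison.

**Proposition 2.1** [Yan08]**.** *There are a constant $\kappa\approx0.76$ and Büchi automata with $n$ states such that every nondeterministic Büchi automaton for the complement language has at least $((\kappa-o(1))\,n)^n$ states.* ∎

### 2.2 Run DAG and Branches

The *run DAG* of a word $\alpha$ has a vertex $(q,i)$, on *level* $i$, if $\mathcal A$ can reach $q$ by reading the first $i$ letters of $\alpha$. Its edges lead from $(q,i)$ to $(q',i+1)$ for $q'\in\delta(q,\alpha(i))$. The vertex $(q,i)$ is *final* if $q\in F$. A *ray* is an infinite path, starting anywhere, and it is *accepting* if it contains infinitely many final vertices. Thus $\mathcal A$ accepts $\alpha$ if and only if there is an accepting ray.

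We use the reduced split tree of [KW08], described by profiles as in [FKVW13]. Write $0$ for a final vertex and $1$ for any other vertex. The *profile* $\pi(q,i)\in\{0,1\}^{i+1}$ is the lexicographically least string spelled by a path from level $0$ to $(q,i)$. The definition immediately gives:

> **(P)** For $i\le j$, the prefix of length $i+1$ of $\pi(q,j)$ is the least profile of a vertex on level $i$ from which $(q,j)$ is reachable.

For $\beta\in\{0,1\}^\omega$, let $\beta[i]$ be its prefix of length $i+1$. We call $\beta$ a *branch* if every $\beta[i]$ is the profile of a vertex. A branch is *accepting* if it contains infinitely many zeros. There are at most $n$ branches. We order them lexicographically, add a greatest element $\top$, and write $\beta^+$ for the successor of a branch $\beta$.

As observed in [LP18], two sets of states suffice to follow a branch. For $u\in\{0,1\}^{i+1}$, let $S^<(u)$ and $S^\le(u)$ be the sets of states on level $i$ with profile $<u$ and $\le u$, respectively. With $\sigma=\alpha(i)$, property (P) yields

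$$
\begin{aligned}
S^<(u0)&=\delta(S^<(u),\sigma),\\
S^\le(u0)=S^<(u1)&=\delta(S^<(u),\sigma)\cup\big(\delta(S^\le(u),\sigma)\cap F\big),\\
S^\le(u1)&=\delta(S^\le(u),\sigma).
\end{aligned}
\tag{1}
$$

The string $u$ is a profile if and only if $S^<(u)\ne S^\le(u)$.

### 2.3 Zones

For a branch $\beta$, let $\mathrm{cut}(\beta)=\{(q,i)\mid\pi(q,i)<\beta[i]\}$, and let $\mathrm{cut}(\top)$ contain all vertices. For $\beta\le\beta'$, the *zone* $[\beta,\beta')$ is the subgraph induced by $\mathrm{cut}(\beta')\setminus\mathrm{cut}(\beta)$. A zone *accepts* if it contains an accepting ray, and *rejects* otherwise. The next lemma is a local form of the acceptance criterion of [KW08].

**Lemma 2.2.** *The word $\alpha$ is accepted if and only if there is an accepting branch. The zone $[\beta,\beta')$ accepts if and only if there is an accepting branch $\gamma$ with $\beta\le\gamma<\beta'$.*

*Proof.* Let $\gamma$ be an accepting branch. Every vertex with profile $\gamma[i+1]$ has a predecessor with profile $\gamma[i]$. By König's lemma, there is a ray whose profiles are the prefixes of $\gamma$. It is accepting, and it eventually stays in $[\beta,\beta')$ if $\beta\le\gamma<\beta'$.

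Conversely, take an accepting ray, with vertex $v_j$ on level $j$. By (P), the prefixes of any fixed length of the profiles $\pi(v_j)$ do not increase with $j$. They therefore converge to a branch $\gamma$, and $\gamma[j]\le\pi(v_j)$.

Suppose that $\gamma=\gamma[i]1^\omega$ for some $i$. Choose a final vertex $v_j$ with $j>i$ so large that $\pi(v_j)$ extends $\gamma[i]$. As $\pi(v_j)$ ends in $0$, we get $\pi(v_j)<\gamma[j]$, a contradiction. So $\gamma$ is accepting. If the ray lies in $[\beta,\beta')$, then $\pi(v_j)\ge\beta[j]$ gives $\gamma\ge\beta$, and, for $\beta'\neq\top$, $\gamma[j]\le\pi(v_j)<\beta'[j]$ gives $\gamma<\beta'$. ∎

The *thickness* $\theta(Z)$ of a zone $Z$ is the limit inferior of the number of its vertices per level. It is monotone under inclusion. The thicknesses of disjoint zones inside $Z$ sum to at most $\theta(Z)\le n$.

**Lemma 2.3.** *For every zone $Z=[\beta,\beta')$ and every $K\ge1$, there is a unique sequence of branches $\beta\le\gamma_1<\dots<\gamma_c<\beta'$, with $c\ge0$, such that, for $\beta_1=\beta$ and $\beta_{j+1}=\gamma_j^+$,*

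$$\theta[\beta_j,\gamma_j)<K\le\theta[\beta_j,\gamma_j^+)\quad(1\le j\le c),\qquad\theta[\beta_{c+1},\beta')<K.$$

*Moreover, $c\le\theta(Z)/K$.*

*Proof.* If $\theta[\beta_j,\beta')<K$, the sequence has to stop. Otherwise it has to continue. By monotonicity, exactly one branch then satisfies the condition on $\gamma_j$, namely the least $\gamma\ge\beta_j$ with $\theta[\beta_j,\gamma^+)\ge K$. The bound on $c$ holds because the zones $[\beta_j,\gamma_j^+)$ are disjoint. ∎

We call this the *$K$-split* of $Z$, and the branches $\gamma_j$ its *separators*. Its *pieces* are the $c$ *full pieces* $[\beta_j,\gamma_j)$ and the *rest* $[\beta_{c+1},\beta')$. Pieces may be empty. The *extension* of the full piece $[\beta_j,\gamma_j)$ is $[\beta_j,\gamma_j^+)$. By Lemma 2.2, $Z$ accepts if and only if one of its separators or pieces does.

### 2.4 Lanes and Grades

In this subsection, all paths are inside a fixed zone $Z$.

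A *candidate* on level $i$ is a tuple $(v_1,\dots,v_t)$ of $t\ge0$ distinct vertices of $Z$ on that level, declared to be either *plain* or *strict*. Its *value* is $2t$ if it is plain and $2t+1$ if it is strict. Its $a$-th *lane* consists of the vertices that are reachable from $v_a$, but from none of $v_1,\dots,v_{a-1}$. For a strict candidate, we also remove the vertices that are reachable from $v_a$ by a path that contains a final vertex.

Every path from $v_a$ to a vertex of lane $a$ lies in lane $a$. The candidate is *alive* on a level $j\ge i$ if every lane meets that level. Once it is dead, it stays dead. It *survives* if it never dies. By König's lemma, this means that every lane $a$ contains a ray from $v_a$.

The *grade* $\mathrm{gr}(Z)$ is the greatest value of a surviving candidate. The empty strict candidate survives, and lanes are disjoint, so

$$1\le\mathrm{gr}(Z)\le2\theta(Z)+1.\tag{2}$$

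Grades describe acceptance by a chain of co-Büchi conditions, an idea that goes back to Wagner [Wag79]; see also [ES22].

**Lemma 2.4.**
1. *If a candidate survives, then some candidate of the same value survives on every later level.*
2. *$Z$ rejects if and only if $\mathrm{gr}(Z)$ is odd.*

*Proof.* (1) Choose a ray $R_a$ from $v_a$ in each lane, and take the vertices of these rays on the later level. The tail of $R_a$ lies in the $a$-th lane of the new candidate.

(2) Let $Z$ contain an accepting ray $R$, and let the strict candidate $(v_1,\dots,v_t)$ survive, with rays $R_1,\dots,R_t$ in its lanes. Let $b$ be the least index such that $v_b$ reaches a vertex of $R$, and let $b=t+1$ if there is none. In the sequence

$$R_1,\dots,R_{b-1},\ R,\ R_b,\dots,R_t,$$

no sufficiently late vertex of a ray reaches a ray further right. For $R$, this holds because, if $b\le t$, its late vertices are reachable from $v_b$ through a final vertex. For the other rays, it follows from the definition of lanes and the choice of $b$. The vertices of these rays on a late level thus form a surviving plain candidate of value $2t+2$. Hence the grade is even.

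Now let $Z$ reject, and let the plain candidate $(v_1,\dots,v_t)$ survive. Let $X_a$ be the set of vertices that start a ray inside lane $a$. It is nonempty, and each of its vertices has a successor in $X_a$. If every vertex of $X_a$ could reach a final vertex of $X_a$, there would be an accepting ray. So some $u_a\in X_a$ reaches none. Let $R_a$ be a ray from $u_a$ in lane $a$.

A path between two vertices of $R_a$ lies in lane $a$, hence in $X_a$, and so contains no final vertex. The vertices of $R_1,\dots,R_t$ on a late level therefore form a surviving strict candidate. Hence the grade is odd. ∎

An automaton that knows the vertices of $Z$ on each level can observe candidates deterministically in two ways.

**A ranking follows one candidate.** If $a$ is the least index such that $v_a$ reaches $v$, then $v$ has rank $2a-1$ if it is in lane $a$, and rank $2a-2$ otherwise. All other vertices have rank $2t$. After the first level, the rank of a vertex is the minimum of $2t$ and the ranks of its predecessors in $Z$. For a strict candidate, an odd minimum is lowered by one at a final vertex. The candidate is alive while all odd ranks below $2t$ occur. For strict candidates, this is essentially the update of a tight ranking by its maximal successor in [Sch09].

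**A table follows all candidates on one level.** If $Z$ has $k$ vertices on that level, the table labels each current vertex $v$ with $k$ entries. For each of the $k$ vertices, the entry says whether it has no path to $v$, only paths without a final vertex, or some path with a final vertex. This takes $3^k$ labels. The table determines which candidates are alive, and the greatest value of such a candidate is its *estimate*.

There are finitely many candidates per level. Together with Lemma 2.4(1), this gives:

> **(E)** The estimate of every table is eventually at most $\mathrm{gr}(Z)$. The estimate of a table that is started sufficiently late is always at least $\mathrm{gr}(Z)$.

## 3 Checking a Single Case

From now on, $n$ is sufficiently large. We use the parameters

$$s=\frac{\ln\ln n}{100},\qquad g=\big\lceil\sqrt{\ln n}\big\rceil,\qquad z=\Big\lceil\frac{3\ln n}{\ln\ln n}\Big\rceil,$$

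$$m=4zg,\qquad L=(4z+6)s,\qquad h=1+\lceil2g\ln s\rceil,$$

and the thresholds

$$K_0=\Big\lfloor\frac{\ln n}{10}\Big\rfloor,\qquad K_1=\lceil n^{1/4}\rceil,\qquad K_{i+1}=mK_i\quad(1\le i<h).$$

We have $L\le0.12\ln n+10s$ and $h\ln m=o(\ln n)$. For large $n$, therefore,

$$1\le s\le z,\quad g\ge4,\quad g^z\ge2n+2,\quad e^L\le n^{1/8},\quad9^{K_0}\le n^{1/4},\quad K_h\le n^{1/3},\tag{3}$$

and $e^s/K_0=o(1/s)$.

### 3.1 Construction

Let $\alpha$ have a branch, and let $\beta_0$ be its least branch. The *zone tree* of $\alpha$ has the root $[\beta_0,\top)$, of height $h+1$. The children of a node of height $i+1$ are the pieces of its $K_i$-split. The nodes of height $0$ are the *leaves*. A node of height $i\le h$ has thickness less than $K_i$, and $\alpha$ is accepted if and only if the root accepts.

The $K_i$-splits inside a node $Z$ produce at most $\theta(Z)/K_i$ separators in total, and the thresholds at least double from one height to the next. So $Z$ has at most $1+2\theta(Z)/K_0$ leaves below it, and the whole tree has $O(n/K_0)$ nodes and separators.

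A *case* is a partial description of the zone tree, consisting of the following data.

* **An upper part of the tree.** The root is *listed*. A listed node other than a leaf may be *opened*. The case then states how many separators the node has and which of them are accepting, and all its pieces are listed.
* **Exact grades** for some listed leaves, which we call *pinned*.
* **Caps.** A cap is a downward closed condition on the grades of a nonempty set of at most $\sqrt n$ listed leaves. Different caps concern disjoint sets.
* **Marks.** Some listed full pieces of height at least $1$, none below another, are marked as *skipped* or as *capped*. A skipped piece is not opened, and a capped piece has no pinned leaf below it.

A word *satisfies* a case if it has a branch and its zone tree agrees with the first three items. The marks only serve to count states. Writing $K(P)=K_i$ for a piece $P$ of height $i$, we define the *debt* of a case as

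$$sR\;-\;L\sum_{P\text{ skipped}}K(P)\;-\;s\sum_{P\text{ capped}}K(P),$$

where $R$ is the sum of $\lfloor\ell/2\rfloor$ over the grades $\ell$ stated for the pinned leaves.

**Construction.** For a case $T$, the automaton $\mathcal U_T$ tracks the reachable states of $\mathcal A$ and has four further components.

**(a) Boundaries.** If $T$ mentions $r$ separators, the automaton guesses the *boundaries*

$$\beta_0\le\gamma_1<\gamma_1'\le\gamma_2<\gamma_2'\le\dots\le\gamma_r<\gamma_r'\le\top.$$

Here $\gamma_1,\dots,\gamma_r$ stand for the separators from left to right, and $\gamma_j'$ stands for $\gamma_j^+$. Whether $\gamma_r'=\top$ is guessed initially. Each boundary other than $\top$ is guessed bit by bit and followed using (1). For neighbouring boundaries, one bit records whether they have differed yet. The automaton blocks if a guessed prefix is not a profile, or if two neighbours differ in the wrong direction.

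A cut-point construction verifies $\gamma_j'=\gamma_j^+$. It starts when the two boundaries first differ, or at once if $\gamma_j'=\top$. On the current level $i$, it loads $U=S^\le(\gamma_j[i])$ and $V=S^<(\gamma_j'[i])$, where $V$ is the set of all reachable states if $\gamma_j'=\top$. It updates both sets by $\delta$, and it signals and reloads when $U=V$. The same construction with $U=\emptyset$ and $V=S^<(\beta_0[i])$ verifies that $\beta_0$ is the least branch.

**(b) Splits.** The boundaries determine the current vertices of every listed node. The following conditions must each hold infinitely often:

* a listed piece $P$ has fewer than $K(P)$ current vertices;
* the current bit of a separator declared accepting is $0$.

The following conditions must hold from some level onwards:

* the extension of a listed full piece $P$ has at least $K(P)$ current vertices;
* the current bit of a separator declared non-accepting is $1$.

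The automaton guesses the least level $\tau$ from which all conditions of the second kind hold. It checks that $\tau=0$ or that one of them fails on level $\tau-1$, and it blocks if one fails on a level $\ge\tau$.

**(c) Lower bounds.** Starting at $\tau$, the pinned leaves are treated one after another. A level is *thin* for a leaf if the leaf has fewer than $K_0$ vertices on it. Let $\ell$ be the grade stated for the current leaf. The automaton keeps a table from the most recent thin level since the treatment of this leaf began, if there is one.

On some thin level, it guesses a candidate of value $\ell$. It follows this candidate by a ranking forever, and blocks if it dies. It also retains the table from the previous thin level and starts a second table on the present one. With these, it waits for the death of

* all candidates of value $\ell$ on the previous thin level, if there is one, and
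* all candidates of value $\ell$ on the present level that precede the guessed one in a fixed order.

It then discards both tables and proceeds to the next leaf.

**(d) Upper bounds.** After (c) has finished, the automaton cycles through the caps of $T$ and the additional caps $\mathrm{gr}(Z)\le\ell$, one for each leaf $Z$ pinned to $\ell$. During the turn of a cap, each of its leaves starts a table on its next thin level. The turn ends as soon as all these tables have been started and their estimates satisfy the cap. The tables are then discarded. This component signals after each full cycle, or in every step if there are no caps.

A run is accepting if each signal from (a) and (d), and each condition of the first kind from (b), occurs infinitely often. A deterministic round-robin counter turns this into a Büchi condition on states.

### 3.2 Correctness

**Lemma 3.1.** *If $\mathcal U_T$ has an accepting run on $\alpha$, then $\alpha$ satisfies $T$, and there is no other accepting run on $\alpha$.*

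*Proof.* The guessed boundaries other than $\top$ are branches. By (P), the set $V\setminus U$ in (a) consists of the current states whose profile, truncated to the level $i$ of the last load, lies strictly between $\gamma_j[i]$ and $\gamma_j'[i]$. For $\gamma_j'=\top$, there is no upper limit. If a branch lay strictly between $\gamma_j$ and $\gamma_j'$, a sufficiently late load would never be followed by a signal. So $\gamma_j'=\gamma_j^+$. Likewise, $\beta_0$ is the least branch.

Component (b) verifies the conditions of Lemma 2.3 for every opened node. Working down from the root, the uniqueness in that lemma shows that the boundaries are those of the zone tree of $\alpha$. In particular, they are determined by $\alpha$. The separators are accepting as stated, and $\tau$ is determined.

In (c), the guessed candidate survives, so the grade of the leaf is at least $\ell$. No candidate of value $\ell$ survives on the previous thin level of the treatment, and so, by Lemma 2.4(1), none survives on an earlier one. The guess is therefore the first surviving candidate of value $\ell$ on the first thin level of the treatment that has one. This determines the guess and the end of the treatment. By induction over the pinned leaves, all guesses in (c) are determined.

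If a cap were violated, then by (E) and downward closure a sufficiently late turn of this cap would never end. So all caps hold, and the pinned leaves have exactly the stated grades. Component (d) is deterministic, so the whole run is determined. ∎

**Lemma 3.2.** *If $\alpha$ satisfies $T$, then $\mathcal U_T$ accepts $\alpha$.*

*Proof.* Make the guesses identified in the previous proof. If a load in (a) were never followed by a signal, König's lemma would give a branch between a branch and its successor, or below the least branch. The conditions in (b) hold by Lemma 2.3.

Every leaf has infinitely many thin levels. By Lemma 2.4(1), the candidate required in (c) exists, and the finitely many candidates for which the automaton waits all die. By (E) and downward closure, every turn in (d) ends. ∎

**Corollary 3.3.** *$\mathcal U_T$ is unambiguous and accepts exactly the words that satisfy $T$.* ∎

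### 3.3 Complexity

**Theorem 3.4.** *If $T$ is satisfied by some word and has debt at most $2n$, then $\mathcal U_T$ has $(O(n/s))^n$ reachable states.*

*Proof.* The boundaries divide the reachable states of $\mathcal A$ into $O(n/K_0)$ *cells*: $\mathrm{cut}(\beta_0)$, the unopened listed nodes, and the zones $[\gamma_j,\gamma_j')$. We encode a state of $\mathcal U_T$ by a control value and a labelling of $Q$.

The control value contains a constant number of bits per boundary and listed node, the counters, the candidate currently under treatment, and the dimensions of the at most $\sqrt n$ active tables. There are $2^{O(n)}$ control values.

The label of a state of $\mathcal A$ says that it is unreachable, or else gives

* its cell;
* three bits, for membership in $S^\le$ of the left boundary of the cell and in the sets $U$ and $V$ of the cell, where these exist;
* its rank, if the cell is a pinned leaf; and
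* its entries in the at most two active tables of the cell.

This determines all stored sets. The sets $S^<$ are unions of cells. The sets $U$ and $V$ lie between the two cuts that delimit their cell. So does the set $S^\le$ of a boundary, unless the boundary has not yet differed from its right neighbour, in which case they have the same set $S^\le$.

Before level $\tau$, there are only $O(n/K_0)$ labels, and the bound follows.

Now fix a control value for a level $\ge\tau$. Give a label the weight $e^L$ if its cell lies in the extension of a skipped piece, the weight $e^s$ if it lies in the extension of a capped piece, and the weight $1$ otherwise. These extensions are pairwise disjoint and contain no pinned leaf. The total weight $W$ of all labels has the following contributions.

* There are at most $n/K_1$ skipped pieces, and each extension consists of two cells. They contribute at most $16e^Ln/K_1\le16n^{7/8}$.
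* Leaves with an active table contribute at most $\sqrt n\cdot8(2K_0+1)\,9^{K_0}e^s\le n^{3/4+o(1)}$.
* A pinned leaf of grade $\ell$ without a table has at most $8(2\lfloor\ell/2\rfloor+1)$ labels. These leaves contribute at most $16R+O(n/K_0)$.
* All remaining labels contribute $O(e^sn/K_0)$.

Everything except $16R$ is $o(n/s)$, so $W\le16(R+n/s)$ for large $n$.

Let the weight of a labelling be the product of the weights of its $n$ labels. The weights of all labellings sum to

$$W^n\le\Big(\frac{16n}{s}\Big)^n\Big(1+\frac{sR}{n}\Big)^n\le\Big(\frac{16n}{s}\Big)^ne^{sR}.$$

From level $\tau$ onwards, the extension of a marked piece $P$ contains at least $K(P)$ states. Every labelling that occurs thus has weight at least

$$\exp\Big(L\sum_{P\text{ skipped}}K(P)+s\sum_{P\text{ capped}}K(P)\Big).$$

As the debt is at most $2n$, at most $(16n/s)^ne^{2n}$ labellings occur. ∎

## 4 An Economical Case Distinction

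It remains to partition $\mathcal{L(A)}$ into $2^{O(n)}$ cases of debt at most $2n$. Pinning all leaves could incur a debt of order $sn$. We reduce the debt by a factor of $1-\frac1{2g}$ at each height of the zone tree.

### 4.1 Construction

A *pattern* is a string in $\{0,1,*\}^p$, identified with the subcube of $\{0,1\}^p$ that it describes. The first of the following two lemmas is in the spirit of the interval partitions of Biró et al. [BHK+10].

**Lemma 4.1.** *For odd $p$, the nonzero vectors in $\{0,1\}^p$ have a partition $\mathcal B_p$ into patterns, each with at most three times as many zeros as stars. One of the patterns is $1^p$, and all others contain a star.*

*Proof.* Let $\mathcal B_1=\{1\}$. For $p\ge3$, divide the coordinates into three cyclically ordered blocks of odd sizes that differ by at most $2$. The sizes then differ by a factor of at most $3$.

Cover the vectors that are nonzero on all three blocks by products of patterns for the blocks. Every other nonzero vector has exactly one nonzero block that is followed by a zero block. Cover these vectors by a pattern on the former block, zeros on the latter, and stars on the third.

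The bound on zeros and the presence of $1^p$ follow by induction. A pattern without stars has no zeros, so it is $1^p$. ∎

**Lemma 4.2.** *For $p\ge zg$, there are distinct vectors $r_0=1^p,r_1,\dots,r_{2n+1}$ in $\{0,1\}^p$, each with at most $2z$ zeros, such that consecutive vectors differ in one coordinate. The remaining vectors have a partition $\mathcal C_p$ into patterns with at most $2z+1$ zeros.*

*Proof.* On a group of $g$ coordinates, the zero sets $\emptyset,\{1\},\{1,2\},\{2\},\{2,3\},\dots,\{g\}$ form a path with $2g$ vertices. The product of these paths for $z$ disjoint groups is a grid. A back-and-forth traversal from the corner $1^p$ visits all its $(2g)^z\ge2n+2$ vertices. Take the first $2n+2$.

Now read a vector from left to right, stopping at the end or after $2z+1$ zeros. This decision tree partitions the cube into patterns with at most $2z+1$ zeros. Each $r_j$ is one of these patterns, and the others form $\mathcal C_p$. ∎

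A *local case* for a node of a given height is defined like a case, with that node in place of the root. Local cases for different pieces can be combined, and their debts add. A family of local cases *partitions* a property if exactly one of them holds when the property is true, and none holds otherwise. Throughout, we discard cases that hold for no word.

To *resolve* a piece means to open it and all its descendants down to the leaves, and to pin all these leaves, with one local case for each possible outcome. Each outcome determines whether the piece accepts, by Lemma 2.4(2). By (2), it has debt at most $sK_i$ if the piece has height $i$.

For a set $x$ of sibling pieces, let

$$\Lambda(x)=2\sum_{Z\text{ a leaf below }x}\Big\lfloor\frac{\mathrm{gr}(Z)}2\Big\rfloor+\begin{cases}1&\text{if all pieces in }x\text{ reject,}\\0&\text{otherwise.}\end{cases}$$

We say that $x$ rejects if $\Lambda(x)$ is odd, and that it accepts otherwise. We have $0\le\Lambda(x)\le2n+1$, and resolving $x$ determines $\Lambda(x)$.

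A condition $\Lambda(x)\le j$ can be expressed without pinning any leaf. Open $x$ down to the leaves, with one local case for each outcome. If a separator inside $x$ is accepting, the last summand of $\Lambda(x)$ is $0$. Otherwise it is $1$ exactly if all grades are odd.

In both situations, $\Lambda(x)$ is a nondecreasing function of the grades. Raising an even grade by one cannot lower it, and raising an odd grade by one adds $2$ and loses at most $1$. So $\Lambda(x)\le j$ is downward closed. If the parent of $x$ has height at most $h$, the condition concerns at most $1+2K_h/K_0\le\sqrt n$ leaves, and is therefore a cap. When we use it, we mark the full pieces in $x$ as capped.

**Construction.** We define families $\mathcal T_1,\dots,\mathcal T_{h+1}$, where $\mathcal T_i$ consists of local cases for nodes of height $i$.

The family $\mathcal T_1$ consists of the accepting outcomes of resolving the node.

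For $\mathcal T_{i+1}$, open the node, and distinguish by the number $c$ of its separators and by which of them are accepting. If one is accepting, we add nothing further. Otherwise we regard each full piece as a Boolean variable that is $1$ if the piece accepts, and implement the entries of patterns as follows:

* for $1$, use a local case from $\mathcal T_i$;
* for $0$, use a rejecting outcome of resolving the piece;
* for $*$, mark the piece as skipped.

Each alternative below stands for all combinations of such choices.

*Simple step.* This step is used if $c<m/2$ or if the node is the root. Let $x$ consist of the rest and, if $c$ is even and positive, one full piece. Let $w$ be the vector of the other $p$ full pieces. Then $p$ is odd or zero, and we put $\mathcal B_0=\emptyset$. Resolve $x$. The alternatives are:

* $x$ accepts, and $w$ has the pattern $*^p$;
* $x$ rejects, and $w$ has a pattern from $\mathcal B_p$.

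*Absorbing step.* Otherwise $c\ge m/2=2zg$. Let $x$ consist of the rest and $2z$ or $2z+1$ full pieces. Let $y$ be a further full piece, and let $w$ be the vector of the remaining $p$ full pieces. Choose the size of $x$ so that $p$ is odd. Then $p\ge2zg-2z-2\ge zg$. The alternatives are:

| type | condition on $x$ | $y$ | $w$ |
|---|---|---|---|
| 1 | accepts | $0$ | $*^p$ |
| 2 | rejects | $0$ | a pattern in $\mathcal B_p\setminus\{1^p\}$ |
| 3 | rejects | $*$ | $r_0=1^p$ |
| 4 | none | $1$ | a pattern in $\mathcal C_p$ |
| 5 | $\Lambda(x)\le j$ | $1$ | $r_j$ |
| 6 | $\Lambda(x)=\ell$ | $1$ | $\{r_{j-1},r_j\}$ |

In type 5, $0\le j\le2n+1$. In type 6, $1\le j<\ell\le2n+1$ and $\ell-j$ is odd; note that $\{r_{j-1},r_j\}$ is a pattern with one star.

In types 1, 2, 3, and 6, we resolve $x$. In type 4, we leave $x$ unopened and mark its full pieces as skipped. In type 5, we use the cap described above.

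### 4.2 Correctness

**Lemma 4.3.** *For $1\le i\le h+1$, the family $\mathcal T_i$ partitions the property that a node of height $i$ accepts.*

*Proof.* This is clear for $i=1$. In the induction step, different outcomes of opening the node exclude each other, and an accepting separator makes the node accept. So assume that no separator is accepting. By induction, each alternative is partitioned by its implementations. We have to show that the alternatives partition the property that some piece accepts.

For the simple step, this is Lemma 4.1. Consider the absorbing step.

Let $y=0$. If $x$ accepts, only type 1 applies. If $x$ rejects, types 2 and 3 together cover each nonzero $w$ exactly once, and nothing covers $w=0^p$.

Let $y=1$, so that the node accepts, and let $\ell=\Lambda(x)$. Type 4 covers exactly the vectors off the path. Type 5 covers $r_\ell,\dots,r_{2n+1}$. This leaves $r_0,\dots,r_{\ell-1}$.

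* If $\ell$ is even, type 3 does not apply. Type 6 covers the pairs $\{r_0,r_1\},\dots,\{r_{\ell-2},r_{\ell-1}\}$.
* If $\ell$ is odd, type 3 covers $r_0$. Type 6 covers the pairs $\{r_1,r_2\},\dots,\{r_{\ell-2},r_{\ell-1}\}$.

In both situations, every $w$ is covered exactly once. ∎

**Corollary 4.4.** *A word in $\mathcal{L(A)}$ satisfies exactly one case in $\mathcal T_{h+1}$, and any other word satisfies none.* ∎

### 4.3 Complexity

**Lemma 4.5.** *The family $\mathcal T_{h+1}$ consists of $2^{O(n)}$ cases, each of debt at most $2n$.*

*Proof.* A case lists $O(n/\log n)$ nodes. For each of them, $O(\log n)$ bits describe its number of separators, the status of the separator that follows it, its mark, its grade if it is pinned, whether it belongs to the set $x$ of its parent, and the bound $j$ of a cap introduced there. So there are $2^{O(n)}$ cases.

Let $d_i=\max\{1,\ s(1-\frac1{2g})^{i-1}\}$. We show by induction that the local cases in $\mathcal T_i$ have debt at most $d_iK_i$, for $1\le i\le h$. This holds for $i=1$, as $d_1=s$.

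For the induction step, we measure debts in units of $K_i$. An entry $1$ contributes at most $d_i$, a resolved piece at most $s$, a skipped piece $-L$, and a capped piece $-s$. If a separator is accepting, the debt is $0$.

In a simple step, $x$ has at most two pieces. By Lemma 4.1 and $L\ge3s$, the zeros and stars of $w$ together contribute at most $0$. The debt is thus at most

$$2s+c\,d_i.\tag{4}$$

For $c<m/2$, this is at most $(m-2z)d_i$, because $d_i\ge1$ and $2s\le2z\le m/2-2z$.

In an absorbing step, $c<m$, since the node has thickness less than $mK_i$. Only $y$ and $w$ have entries $1$, so there are at most $m-2z$ such entries. The other pieces are accounted for in the following table, where $f\ge1$ is the number of stars in the pattern of type 2.

| type | resolved, at most | skipped, at least | capped, at least |
|---|---|---|---|
| 1 | $2z+3$ | $1$ | $0$ |
| 2 | $2z+3+3f$ | $f$ | $0$ |
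| 3 | $2z+2$ | $1$ | $0$ |
| 4 | $2z+1$ | $1$ | $0$ |
| 5 | $2z$ | $0$ | $2z$ |
| 6 | $4z+2$ | $1$ | $0$ |

As $L=(4z+6)s$, these pieces contribute at most $0$ in every row. So the debt is again at most $(m-2z)d_i$ units. The induction is completed by

$$(m-2z)\,d_iK_i=\Big(1-\frac1{2g}\Big)d_iK_{i+1}\le d_{i+1}K_{i+1}.$$

By the choice of $h$, we have $d_h=1$. The root has $c\le n/K_h$ separators and uses a simple step. By (4), its cases have debt at most $2sK_h+n\le2n$. ∎

**Theorem 4.6.** *There is a constant $C$ such that every nondeterministic Büchi automaton with $n\ge3$ states has an equivalent unambiguous Büchi automaton with at most $(Cn/\ln\ln n)^n$ states.*

*Proof.* For large $n$, take the disjoint union of the reachable parts of the automata $\mathcal U_T$, for $T\in\mathcal T_{h+1}$. (If there is no case, take a single non-final state.) By Corollaries 3.3 and 4.4, it has exactly one accepting run on every word in $\mathcal{L(A)}$ and none on any other word. By Theorem 3.4 and Lemma 4.5, it has

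$$2^{O(n)}\cdot\big(O(n/s)\big)^n=\big(O(n/\ln\ln n)\big)^n$$

states, with constants that do not depend on $\mathcal A$. For the finitely many remaining values of $n$, use the construction of [KW08], which has at most $4(3n)^n$ states, and enlarge $C$. ∎

With Proposition 2.1, this separates the two transformations.

**Corollary 4.7.** *For every $\varepsilon>0$, Büchi automata with $n$ states can be disambiguated with $O((\varepsilon n)^n)$ states. The worst-case number of states for Büchi complementation exceeds that for Büchi disambiguation by a factor of at least $(\Omega(\log\log n))^n$.* ∎

## 5 Discussion

Tight rankings determine the cost of complementation [Yan08, Sch09], but they do not determine the cost of disambiguation. A complement automaton has to refute all runs. An unambiguous automaton only has to refute enough of them to recognise which case it is in, and the cases can be arranged to make this much cheaper. By the $\Omega((n-1)!)$ bound of [KJC13], Theorem 4.6 also separates disambiguation from strong disambiguation by a superexponential factor.

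The construction is not meant for practical use, as its advantage appears only for very large $n$. It also leaves the precise complexity of disambiguation open. We have proved no new lower bound, and our upper bound is still of the form $n^{n-o(n)}$.

Two features of the proof limit the saving to a factor of $\log\log n$ per state. Tables restrict the leaves to logarithmic thickness, and each absorbing step removes only a small fraction of the debt. The main remaining question is whether $n^{(1-\varepsilon)n}$ states suffice for some $\varepsilon>0$.
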